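# A Short Proof of Integrality Gap Bounds for Rounded Extreme Solutions of Discrete Multicarrier Resource Allocation Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Görtzen and Schmeink bounded the loss incurred when a basic optimal solution of a relaxed multicarrier resource allocation problem is rounded to a feasible allocation. For K users, the loss is at most one maximal subcarrier rate for sum rate maximization, K maximal subcarrier powers for sum power minimization, and K + 1 maximal subcarrier rates for max-min fairness. We prove all three bounds by a single two-paragraph argument. It adapts a known perturbation technique and requires no linear programming theory, only the fact that a homogeneous linear system with more unknowns than equations has a non-zero solution. It covers every feasible rounding of every extreme optimal solution, including all basic ones, and lowers the factor K + 1 to K. For this class of roundings, the factors 1, K and K are best possible.**

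***Index Terms*—Resource allocation, adaptive modulation, multiple-choice knapsack problem, rounding, integrality gap.**

## I. Introduction

Resource allocation problems (RAPs) in multicarrier systems are commonly solved by relaxation, following the dual approach of [1]. For finitely many modulation and coding schemes (MCSs), Görtzen and Schmeink [2] interpret this approach as rounding the solution of a linear program. Their main result [2, Prop. 4] concerns the sum rate maximization problem (SRMP), the sum power minimization problem (SPMP) and the max-min fairness problem (MMFP). A feasible rounding loses at most

$$r_{\max},\qquad K\,p_{\max},\qquad (K+1)\,r_{\max}, \tag{1}$$

respectively. Here, $K$ is the number of users, and $r_{\max}$ and $p_{\max}$ are the largest rate and power on a single subcarrier. The solution being rounded is a basic optimal one. This assumption is made within the proof in [2], and Section III shows that it cannot simply be dropped.

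The proof in [2] invokes the existence of optimal basic solutions. It then counts non-zero, binary and fractional components, and treats the three problems in turn. More general bounds descend from the Shapley–Folkman lemma [3], [4]. For separable problems with $s$ coupling constraints, the tight factor $s$ is obtained in [5] from duality and the dimension of a face, while [6] refers to an argument with simplex tableaus.

The most elementary related proof we know, and the closest to ours, is that of Hübner [7, Lemma 4]. It perturbs each non-extreme block of an extreme solution in one direction and uses linear dependence. Because it holds the objective fixed along with the constraints, it yields $s+1$ exceptional blocks. This is one too many to give (1) for the SRMP and the SPMP.

In this paper, we use the perturbation of [7] but leave the objective value free. Optimality alone then keeps that value constant, as in [5, Lemma 3]. For a max-min objective, we only ask that all rates move by the same amount. A comparable saving of one equation is known in fair division, see [8, Th. 3.1], where the technique is credited to Wilson.

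The ingredients are therefore known, and our contribution is a more economical proof rather than a new principle. It reaches (1) without bases, slack variables, multipliers or faces, and it does not distinguish between the three problems or between rounding up and rounding down.

Section II puts the three problems into one form, and Section III defines the solutions and roundings under study. Section IV gives the proof, followed by supplementary results on feasibility and tightness. Conclusions are drawn in Section V.

## II. Resource Allocation Problems

There are $K$ users, $M$ MCSs and $N$ subcarriers. Serving user $k$ with MCS $m$ on subcarrier $n$ takes power $p_{k,m,n}\ge0$ and yields rate $r_{k,m,n}\ge0$. The maxima of these values are $p_{\max}$ and $r_{\max}$. An *allocation* is a real vector $\boldsymbol x=(x_{k,m,n})$ with

$$\boldsymbol x\ge\boldsymbol 0,\qquad \sum_{k,m}x_{k,m,n}=1,\quad n=1,\dots,N. \tag{2}$$

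The rate of user $k$ and the total power are

$$R_k(\boldsymbol x)=\sum_{m,n}r_{k,m,n}x_{k,m,n},\qquad P(\boldsymbol x)=\sum_{k,m,n}p_{k,m,n}x_{k,m,n}.$$

The *relaxed RAP* is the following problem over all allocations:

$$\text{maximize}\quad f(\boldsymbol x)=\min_{1\le i\le g}\boldsymbol c_i^T\boldsymbol x\qquad\text{subject to}\quad \boldsymbol A\boldsymbol x\le\boldsymbol b. \tag{3}$$

The discrete RAP additionally requires $\boldsymbol x$ to be binary. Let $s$ be the number of rows of $\boldsymbol A$, and let $\Delta$ be the length of an interval containing all entries of $\boldsymbol c_1,\dots,\boldsymbol c_g$.

### A. Sum Rate Maximization

The SRMP maximizes $\sum_kR_k(\boldsymbol x)$ under a budget $P(\boldsymbol x)\le p$. Here $s=1$, $g=1$ and $\Delta=r_{\max}$.

### B. Sum Power Minimization

The SPMP maximizes $-P(\boldsymbol x)$ under demands $R_k(\boldsymbol x)\ge r_k$ for $k=1,\dots,K$. Here $s=K$, $g=1$ and $\Delta=p_{\max}$.

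### C. Max-Min Fairness

The MMFP maximizes $\min_kR_k(\boldsymbol x)$ under a budget $P(\boldsymbol x)\le p$. Here $s=1$, $g=K$ and $\Delta=r_{\max}$.

## III. Extreme Solutions and Rounding

**Definition 1** (Extreme Solution)**.** *An optimal solution $\boldsymbol x^*$ of (3) is extreme if there is no $\boldsymbol d\ne\boldsymbol 0$ for which both $\boldsymbol x^*+\boldsymbol d$ and $\boldsymbol x^*-\boldsymbol d$ are optimal.*

Such a solution exists whenever (3) is feasible. By compactness, there is an optimal solution of largest Euclidean norm. It is extreme because one of $\boldsymbol x^*\pm\boldsymbol d$ is longer than $\boldsymbol x^*$ for every $\boldsymbol d\neq\boldsymbol 0$.

**Definition 2** (Rounding and Integrality Gap)**.** *A subcarrier is shared in $\boldsymbol x^*$ if at least two of its components are positive. A rounding of $\boldsymbol x^*$ is a binary allocation $\boldsymbol y$ that agrees with $\boldsymbol x^*$ on all subcarriers that are not shared. It is feasible if $\boldsymbol A\boldsymbol y\le\boldsymbol b$, and its integrality gap is then $f(\boldsymbol x^*)-f(\boldsymbol y)$.*

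These definitions cover the setting of [2]. Any user-MCS pair may be chosen on a shared subcarrier, and every basic optimal solution is extreme. To see the latter, let a basic solution of a linear program in standard form be the midpoint of two feasible points. Their difference vanishes outside its support, so it is a linear relation among independent columns and must be zero.

Some restriction on $\boldsymbol x^*$ is necessary, as is also observed in [5, Ex. 2]. Take one user with the power-rate pairs $(0,0)$ and $(1,1)$ on every subcarrier, and let the budget or demand be $N/2$. The allocation with all components equal to $1/2$ is optimal for all three problems. Switching every subcarrier off is a feasible rounding for the SRMP and the MMFP, and switching every subcarrier on is one for the SPMP. In each case the gap is $N/2$.

## IV. Integrality Gap Bounds and Tightness

**Proposition 1.** *Every feasible rounding $\boldsymbol y$ of an extreme optimal solution $\boldsymbol x^*$ of (3) has integrality gap at most $B=(s+g-1)\Delta$. In particular,*

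1) *$B=r_{\max}$ for the SRMP,*
2) *$B=K\,p_{\max}$ for the SPMP,*
3) *$B=K\,r_{\max}$ for the MMFP.*

*Proof:* Let $S$ be the set of shared subcarriers. On each $n\in S$, select two positive components of $\boldsymbol x^*$. Let $\boldsymbol d$ equal $t_n$ at the first and $-t_n$ at the second, and let it be zero at all unselected components. Then

$$\boldsymbol A\boldsymbol d=\boldsymbol 0,\qquad \boldsymbol c_1^T\boldsymbol d=\dots=\boldsymbol c_g^T\boldsymbol d \tag{4}$$

is a system of $s+g-1$ homogeneous linear equations in the $|S|$ unknowns $t_n$. If $|S|>s+g-1$, it has a non-zero solution, which we scale so that $\boldsymbol x^*\pm\boldsymbol d\ge\boldsymbol 0$. Both vectors are then feasible allocations, with objective values $f(\boldsymbol x^*)\pm\boldsymbol c_1^T\boldsymbol d$. Neither value can exceed $f(\boldsymbol x^*)$, so both vectors are optimal, contradicting extremality. Hence $|S|\le s+g-1$.

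By (2), each subcarrier contributes a weighted average of entries of $\boldsymbol c_i$ to $\boldsymbol c_i^T\boldsymbol x$. Rounding changes this contribution by at most $\Delta$, and only on $S$. Thus, for every $i$,

$$\boldsymbol c_i^T\boldsymbol y\ \ge\ \boldsymbol c_i^T\boldsymbol x^*-|S|\Delta\ \ge\ f(\boldsymbol x^*)-B.$$

Taking the minimum over $i$ proves the claim. ∎

This completes the proof of (1), with a smaller constant for the MMFP. If $K$ and $\Delta$ stay bounded and $|f(\boldsymbol x^*)|\to\infty$ as $N\to\infty$, the relative gap of these roundings tends to zero. This is the asymptotic conclusion of [2].

The rest of this section is not needed for Proposition 1. In the examples, $M=2$, and the first MCS is the idle pair $(0,0)$. The idle share of a subcarrier is always placed on a single component.

### A. Sum Rate Maximization and Max-Min Fairness

For these two problems a feasible rounding always exists, by the rule of [2]: on each subcarrier, keep a pair of least power among those with a positive share. A minimum does not exceed an average, so the total power does not grow.

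**Proposition 2.** *The factors $1$ for the SRMP and $K$ for the MMFP in Proposition 1 cannot be lowered.*

*Proof:* Let $0<\varepsilon<1/2$, $\rho=1-\varepsilon-\varepsilon/K$, $N=K^2$ and $p=K^2(1-\varepsilon)$. Every user has the active pair $(1,1)$ on the first $K$ subcarriers and $(\rho,\rho)$ on the others. Then $r_{\max}=1$ and $P=\sum_kR_k$. The MMFP value is therefore at most $K(1-\varepsilon)$, with equality exactly when all rates equal $K(1-\varepsilon)$.

Let $\boldsymbol x^*$ give user 1 an active share $1-\varepsilon$ of each of the first $K$ subcarriers. The remaining share $\varepsilon$ is idle on subcarrier 1, and is used actively by user $k$ on subcarrier $k$ for $k=2,\dots,K$. Each user $k\ge2$ also transmits alone on $K$ of the other subcarriers. All rates equal $K(1-\varepsilon)$, so $\boldsymbol x^*$ is optimal.

Suppose that $\boldsymbol x^*\pm\boldsymbol d$ are both optimal. Then $\boldsymbol d$ vanishes wherever $\boldsymbol x^*$ does, so it consists of transfers $t_1,\dots,t_K$ to user 1 on the first $K$ subcarriers. No rate may change. This gives $t_k=0$ for $k\ge2$, and then $t_1=0$. Hence $\boldsymbol x^*$ is extreme.

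Rounding up all shares of size $\varepsilon$ lowers the power and leaves user 1 with rate zero. The gap is $K(1-\varepsilon)$, which tends to $K$ as $\varepsilon\to0$. For $K=1$, the instance is also an SRMP. ∎

Proposition 2 concerns the worst feasible rounding. A carefully chosen one may lose less.

### B. Sum Power Minimization

A feasible rounding need not exist for the SPMP [2, Prop. 5]. For example, two users with positive demands cannot both be served by one undivided subcarrier. When one does exist, omitting the unnecessary equations from (4) sharpens the bound.

**Proposition 3.** *A feasible rounding $\boldsymbol y$ of an extreme optimal solution $\boldsymbol x^*$ of the SPMP gives each user at most one shared subcarrier. Its integrality gap is therefore at most $\sum_k\max_{m,n}p_{k,m,n}$. Nevertheless, the factor $K$ in Proposition 1 cannot be lowered.*

*Proof:* Let $W$ be the set of users to whom $\boldsymbol y$ gives a subcarrier in $S$. Since $\boldsymbol y$ is feasible, every other user's demand is met by the subcarriers outside $S$ alone. In the proof of Proposition 1, we may thus replace (4) by $R_k(\boldsymbol d)=0$ for $k\in W$, which yields $|S|\le|W|$. So the shared subcarriers go to distinct users. The gap is at most the power that $\boldsymbol y$ spends on them, which gives the bound.

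For the last claim, take $N=K$, the active pair $(1,1)$ everywhere, and demands $r_k=\varepsilon\in(0,1)$. As $P=\sum_kR_k$, an allocation is optimal exactly when all rates equal $\varepsilon$. Give user $k$ an active share $\varepsilon$ of subcarrier $k$ and leave the rest idle. This solution is extreme, since any non-zero transfer within its support changes a rate. Its feasible roundings activate all $K$ subcarriers and have gap $K(1-\varepsilon)$, which tends to $K\,p_{\max}$ as $\varepsilon\to0$. ∎

### Practical Comments

A solver may return an optimal solution that is not extreme. In that case, (4) provides a form of the usual purification step (see [5, Sec. 3]). While at least $s+g$ subcarriers are shared, find a non-zero solution of (4) on $s+g$ of them. Optimality forces $\boldsymbol c_1^T\boldsymbol d=0$, so one can move along $\boldsymbol d$ until a component vanishes without losing feasibility or optimality.

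Each step shrinks the support, and the size of the linear system does not depend on $N$ or $M$. At termination, at most $s+g-1$ subcarriers are shared, and the second paragraph of the proof of Proposition 1 applies.

## V. Conclusions

The three bounds of Görtzen and Schmeink follow from one comparison of unknowns and equations. Each shared subcarrier supplies an unknown, while preserving the constraints and the differences between the objective terms takes $s+g-1$ equations. For feasible roundings of extreme optimal solutions, this gives the best possible factors $1$, $K$ and $K$ for the SRMP, the SPMP and the MMFP.
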